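# Constrained Binary Decision Making with Logarithmically Many Threshold Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neyman–Pearson strategy compares one score with one threshold and assigns a constant acceptance probability to each outcome. With several constraints this is not enough, and the theorem of Průša and Franc leaves an unspecified function on the set of ties. We determine, up to a constant factor, how many comparisons are needed to remove that function. For $m\ge2$ constraints, arbitrary integrable data and almost every choice of the constraint levels, an exactly optimal strategy can be read from a table indexed by $4\lceil\log_2m\rceil+1$ fixed linear threshold comparisons. When the likelihood ratios have no atoms, four more comparisons make the table deterministic. On finite instance spaces, $2\lceil\log_2m\rceil+1$ comparisons suffice at all feasible levels. The order is optimal, since $\log_3m$ comparisons can be necessary, whereas the known representation by a mixture of deterministic strategies can need $m+1$ components. The exceptional null set cannot be removed: it can contain levels that require $m$ comparisons.

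## 1 Introduction

In binary decision making (BDM), a strategy accepts or rejects each observation so as to minimize one integral while keeping others within prescribed bounds. The oldest instance is the Neyman–Pearson problem [12]. Instances with many constraints arise when a selective classifier must control several sources of out-of-distribution (OOD) data, or when error rates are bounded on many groups. Knowing the form of an optimal strategy reduces the search for a function to the search for finitely many numbers.

Průša and Franc [15] study two constraints. They describe optimal strategies by a linear score and a threshold, with an implicitly defined function $\tau(x)$ deciding the ties. They note that this does not recover the constant $\tau$ of Neyman and Pearson, and they ask what happens with more constraints. Away from ties, the answer follows from the work of Dantzig and Wald [7]; see also [4]. Recent structural results exclude ties by a continuity assumption [13], or make the tie-breaking function explicit only for a single constraint [3].

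Ties cannot be ignored, since the tie set may carry all the probability mass and must then be divided so that all constraints hold at once. Two explicit approaches are in use. The first mixes deterministic strategies, and the number of components grows linearly with the number of integrals [9], [11, Proposition 10]. The second smooths the threshold [1, 5], so that the decision depends on the real value of a score and not just on its comparison with a threshold.

In this paper we keep the Neyman–Pearson format, namely fixed threshold comparisons followed by constant acceptance probabilities. We prove that $O(\log m)$ comparisons attain the exact optimum under $m$ constraints at almost all constraint levels. No continuity, margin or general position assumption is made. To our knowledge, no bound sublinear in $m$ was known, even on finite instance spaces.

Section 2 gives examples that supply the lower bounds. Section 3 states the main theorem, and Section 4 applies it to further tasks. The proof is in Appendix A.

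## 2 Examples of optimal strategies

Let $R,p,q_1,\dots,q_{m-1}\colon\mathcal X\to[0,\infty)$ be integrable. The extended problem posed in [15, Eq. (23)] is

$$\min_{c\colon\mathcal X\to[0,1]}\int Rc\,dx\quad\text{s.t.}\quad\int pc\,dx\ge\delta,\qquad\int q_ic\,dx\le\sigma_i\quad(i=1,\dots,m-1).\tag{1}$$

All strategies $c$ are measurable. We call the vector of constraint levels the *operating point*.

A *score* is a linear combination of the functions that define the problem. Where $p>0$, its sign is the outcome of comparing a linear combination of $R/p$ and the ratios $q_i/p$ with a threshold. A *$k$-comparison strategy* has the form

$$c(x)=\tau\big(\operatorname{sgn}s_1(x),\dots,\operatorname{sgn}s_k(x)\big),\qquad\tau\colon\{-1,0,1\}^k\to[0,1],\tag{2}$$

where $s_1,\dots,s_k$ are scores. The same comparisons are made for every input. The strategy is *deterministic* if the table $\tau$ takes only the values $0$ and $1$.

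### 2.1 Neyman–Pearson strategy

For $m=1$, one comparison suffices. The table has the entries $1$, $0$ and one constant for the tie [12].

### 2.2 A problem that needs logarithmically many comparisons

Let $\mathcal X=\{1,\dots,m\}$ carry the counting measure, and put $p=1$, $q_i=\mathbf 1_{\{i\}}$ and $R=\mathbf 1_{\{m\}}$. Parametrize the operating point by

$$t=\Big(\sigma_1,\dots,\sigma_{m-1},\ \delta-\sum_i\sigma_i\Big)\in(0,1)^m.$$

Feasibility gives $c(m)\ge t_m$, with equality only if $c(i)=t_i$ for all $i$. Hence $c=t$ is the unique optimum.

On the open set where the coordinates of $t$ are distinct, an optimal $k$-comparison strategy therefore satisfies $3^k\ge m$. The example also rules out two other routes to a logarithmic bound.

- Mixtures of at most $m$ deterministic strategies fill finitely many polytopes of dimension below $m$. For almost every $t$, an optimal mixture needs $m+1$ components.
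- If only $h$ functions are compared with $k$ thresholds in total, there are at most $(2k+1)^h$ outcomes. Thus $k\ge(m^{1/h}-1)/2$, which is polynomial in $m$ for fixed $h$.

### 2.3 An operating point that needs $m$ comparisons

Let $\mathcal X=[-1,1]^m$ and $H_j=\{x\in\mathcal X:x_1=\dots=x_j=0\}$, with $H_0=\mathcal X$. Equip $\mathcal X$ with the sum of the $(m-j)$-dimensional Lebesgue measures on $H_j$ for $j=0,\dots,m-1$. Put $p=1$, $q_i=1+x_i$ and $R=1+x_m$. Let $c^*$ accept exactly the points whose first nonzero coordinate is negative, and set $\delta=\int c^*$ and $\sigma_i=\int q_ic^*$.

Suppose that $c$ is feasible and $\int Rc\le\int Rc^*$. Then $\int x_j(c-c^*)\le0$ for all $j\le m$. The integrand is nonnegative on $H_{j-1}$, so induction on $j$ gives $c=c^*$ almost everywhere outside $H_j$. Since $H_m$ is null, $c^*$ is the unique optimum.

Now suppose that $c^*$ has the form (2) almost everywhere. The scores are affine functions of $x$. For each $j\le m$, some score must vanish on $H_j$ without vanishing identically on $H_{j-1}$. Otherwise all signs would be constant in a neighbourhood, within $H_{j-1}$, of a suitable point of $H_j$, whereas $c^*$ takes both values there on sets of positive measure. Different indices $j$ require different scores, so $k\ge m$.

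For $m=2$, the optimum splits the square along $x_1=0$, which no threshold on $R/p+\mu q_1/p$ does. Thus Theorem 1 of [15] also needs a restriction on the operating point.

### 2.4 Summary

No bound below $\log_3m$ can hold for almost all operating points, and no bound below $m$ can hold for all of them. We show next that the first bound is attained up to a constant factor and that the second is attained exactly.

## 3 Main result

We allow functions of either sign. Let $f=(f_0,\dots,f_m)$ be integrable on an arbitrary measure space $\mathcal X$, and write $F_i(c)=\int f_ic\,dx$. For an operating point $b\in\mathbb R^m$, consider

$$\min_{c\colon\mathcal X\to[0,1]}F_0(c)\quad\text{s.t.}\quad F_i(c)\le b_i\quad(i=1,\dots,m).\tag{3}$$

Problem (1) is the case $f=(R,-p,q_1,\dots,q_{m-1})$. Scores are the functions $w\cdot f$ with $w\in\mathbb R^{m+1}$.

Inputs with $f(x)=0$ affect nothing, so we discard them. Let $\nu_f$ be the image of the finite measure $\|f\|\,dx$ under the map $x\mapsto f(x)/\|f(x)\|$, which records the likelihood ratios. We call the problem *finite* if $\nu_f$ has finite support, and *atomless* if $\nu_f$ has no atoms.

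**Theorem 1.** *Let $m\ge2$ and $r=\lceil\log_2m\rceil$.*

*(a) For Lebesgue almost every feasible $b$, Problem (3) has an optimal $(4r+1)$-comparison strategy.*

*(b) If the problem is atomless, then for almost every feasible $b$ it has an optimal deterministic $(4r+5)$-comparison strategy.*

*(c) If the problem is finite, then for every feasible $b$ it has an optimal $(2r+1)$-comparison strategy that randomizes at no more than $m$ points of the support of $\nu_f$.*

*(d) For every feasible $b$, some optimal strategy is a pointwise limit of $(2r+1)$-comparison strategies.*

*In (a)–(c), the first score can be taken as $s_1=f_0+\sum_{i=1}^m\mu_if_i$ with $\mu\ge0$, and every optimal strategy equals $1$ almost everywhere on $\{s_1<0\}$ and $0$ almost everywhere on $\{s_1>0\}$.*

The description of optimal strategies off the ties is the conclusion of [15, Theorem 1] for $m$ constraints, and it is classical [7]. The existence of some deterministic optimum in the atomless case follows from Lyapunov's theorem [10]. The bound of $m$ randomized points is the usual one for basic solutions of a linear program. The new assertion is that all of this is achieved with logarithmically many comparisons and a table of constants.

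By Section 2.2, the order $\log m$ is optimal in (a) and (c). It is also optimal in (d), because a pointwise limit of $k$-comparison strategies takes at most $3^k$ values. The next lemma, a routine Carathéodory-type argument, shows that Section 2.3 is the worst case over all operating points.

**Lemma 1.** *Whenever Problem (1) is feasible, it has an optimal $m$-comparison strategy.*

*Proof.* The set $Z$ of attainable vectors $F(c)=(F_0(c),\dots,F_m(c))$ is compact and convex, and it contains $0$. In particular, an optimum exists. We show by induction on $d\ge1$ that $d-1$ comparisons attain every point of $Z$ if $\dim Z\le d$.

Suppose first that $\dim Z\le1$. Each coordinate of $f$ has a fixed sign, so almost all values of $f$ lie on one ray, and constant strategies suffice.

Otherwise, write $z\in Z$ as $tz'$ with $t\in[0,1]$ and $z'$ in the relative boundary of $Z$. The point $z'$ minimizes some $w\cdot z$ that is nonconstant on $Z$. A strategy attaining $z'$ therefore equals $1$ on $\{w\cdot f<0\}$ and $0$ on $\{w\cdot f>0\}$, almost everywhere. The vectors attainable on $\{w\cdot f=0\}$ form a set of smaller dimension. Apply the induction hypothesis there, add the score $w\cdot f$, and multiply the table by $t$. Taking $d=m+1$ proves the lemma. $\square$

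**What is left to tune** Theorem 1 replaces an unknown function on the tie set by $O(\log m)$ weight vectors and a table of size polynomial in $m$. Neither number depends on $\mathcal X$. In particular, the optimal decision can be made from $O(\log m)$ bits obtained by non-adaptive linear comparisons.

**Proof technique** The ties of $s_1$ span a space of dimension at most $m$. We accept a wedge bounded by two further hyperplanes and postpone the decision on its two faces. The postponed points span two linearly independent subspaces, so one score can be prescribed separately on each. The two subproblems can therefore *share all subsequent comparisons*. If both subspaces have about half the original dimension, the recursion costs two comparisons per halving.

For finite problems, we balance the dimensions by a connectivity argument adapted from Barba et al. [2, Lemma 2]; see also Dobbins [8]. They write a point of a polytope as the midpoint of two points in faces of half the dimension. Their recursion doubles the number of points at each step, and sharing is what avoids this doubling here. For general measures, sampling gives only approximate solutions. We make them exact by using mixed Monge–Ampère measures to produce a set of corrections of positive volume.

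**Extensions** We have not determined the best constant in front of $\log m$. For atomless problems at almost every operating point, we have no lower bound that grows with $m$. The theorem is an existence result, and we make no claim about the cost of computing the scores.

## 4 General tasks

We now transfer Theorem 1 to tasks that are not linear in $c$. Problems 1 and 2 extend the selective classification tasks of [15] to $m-1$ OOD sources, and the rescaling argument is taken from that paper.

**Problem 1:** For $\delta>0$, minimize the selective risk $\int Rc/\int pc$ under the constraints of (1).

Let $v$ be the optimal value of (1). Multiplying a feasible $c$ by $\delta/\int pc$ preserves both feasibility and selective risk, so that risk is at least $v/\delta$. Every optimum of (1) has selective risk at most $v/\delta$, and hence solves Problem 1. All comparison bounds of Theorem 1 carry over.

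**Problem 2:** For $\delta>0$, minimize $\int Rc/\int pc$ subject to $\int pc\ge\delta$ and the precision-type constraints $\int q_ic/\int pc\le\sigma_i$.

By the same rescaling, every optimum of (1) with bounds $\delta\sigma_i$ solves this task. The map $(\delta,\sigma)\mapsto(\delta,\delta\sigma)$ is a diffeomorphism on $\{\delta>0\}$, so the exceptional sets remain null.

**Problem 3:** Optimize an arbitrary function of $n\ge2$ integrals of $c$, under arbitrary constraints on the same integrals.

Assume that an optimum exists. If $\mathcal X$ is finite, Claim 1.2 in the appendix reproduces its $n$ integrals with $2\lceil\log_2n\rceil$ comparisons. For general $\mathcal X$, Claim 1.4 reproduces them to any accuracy with the same number of comparisons.

## 5 Conclusion

Under $m$ constraints, an optimal binary decision strategy still consists of threshold comparisons followed by constant acceptance probabilities. At almost every operating point, the worst-case number of comparisons is $\Theta(\log m)$, which is exponentially smaller than the worst-case number of components in an optimal mixture. Over all operating points of Problem (1), the worst case is exactly $m$.

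## References

[1] I. Alabdulmohsin and M. Lucic. A near-optimal algorithm for debiasing trained machine learning models. In *NeurIPS*, 2021.

[2] L. Barba, O. Cheong, J.-L. De Carufel, M. G. Dobbins, R. Fleischer, A. Kawamura, M. Korman, Y. Okamoto, J. Pach, Y. Tang, T. Tokuyama, S. Verdonschot, and T. Wang. Weight balancing on boundaries and skeletons. In *Symposium on Computational Geometry*, pages 436–443, 2014. arXiv:1511.04123.

[3] M.-A. Charusaie and S. Samadi. A unifying post-processing framework for multi-objective learn-to-defer problems. In *NeurIPS*, 2024.

[4] H. Chernoff and H. Scheffé. A generalization of the Neyman–Pearson fundamental lemma. *Annals of Mathematical Statistics*, 23(2):213–225, 1952.

[5] E. Chzhen, M. Hebiri, and G. Taturyan. Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246, 2025.

[6] A. Colesanti, M. Ludwig, and F. Mussnig. The Hadwiger theorem on convex functions, III: Steiner formulas and mixed Monge–Ampère measures. *Calculus of Variations and Partial Differential Equations*, 61, 2022. arXiv:2111.05648.

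[7] G. B. Dantzig and A. Wald. On the fundamental lemma of Neyman and Pearson. *Annals of Mathematical Statistics*, 22(1):87–93, 1951.

[8] M. G. Dobbins. A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces. *Inventiones Mathematicae*, 199(1):287–292, 2015.

[9] B. Dulek, C. Ozturk, and S. Gezici. Optimal decision rules for simple hypothesis testing under general criterion involving error probabilities. arXiv:1811.12445, 2018.

[10] A. A. Lyapunov. Sur les fonctions-vecteurs complètement additives. *Izvestiya Akademii Nauk SSSR, Ser. Mat.*, 4:465–478, 1940.

[11] H. Narasimhan, H. G. Ramaswamy, S. K. Tavker, D. Khurana, P. Netrapalli, and S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695, 2022.

[12] J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231:289–337, 1933.

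[13] J. Paplhám, W. Waegeman, E. Hüllermeier, and V. Franc. Evaluating epistemic uncertainty: beyond OOD detection and active learning. arXiv:2607.14817, 2026.

[14] M. Passare and H. Rullgård. Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope. *Duke Mathematical Journal*, 121(3):481–507, 2004.

[15] D. Průša and V. Franc. Constrained binary decision making. In *NeurIPS*, 2024.

[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

[18] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

## A Appendix (proof of the main theorem)

Besides standard subdifferential calculus [16, Section 23], we use three published results.

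- **(R1)** For a finite convex function $\varphi$ on a $d$-dimensional Euclidean space, $\mathrm{MA}(\varphi)(E)=\operatorname{vol}\partial\varphi(E)$ defines a Borel measure. For two such functions there are nonnegative Borel measures $\kappa_0,\dots,\kappa_d$ with $\mathrm{MA}(\alpha\varphi_++\beta\varphi_-)=\sum_i\alpha^i\beta^{d-i}\kappa_i$ for all $\alpha,\beta\ge0$ [6, Section 4], [14].
- **(R2)** For compact convex sets $K_\pm\subset\mathbb R^d$, the coefficient of $\alpha^j\beta^{d-j}$ in $\operatorname{vol}(\alpha K_++\beta K_-)$ is positive if there are $j$ segments in $K_+$ and $d-j$ segments in $K_-$ whose directions together form a basis [17, Theorem 5.1.8].
- **(R3)** Almost surely, empirical measures converge uniformly over all subsets of $\mathbb R^d$ defined by a fixed number of affine equalities and inequalities [18].

Let $\nu$ be a finite Borel measure on the unit sphere of a Euclidean space. Let $V=\operatorname{span}\nu$ be the linear span of its support, and let $d=\dim V$. Volumes and interiors are taken in $V$, and the zero space has volume one. Put

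$$M_\nu(c)=\int c(y)\,y\,d\nu(y),\qquad Z(\nu)=\{M_\nu(c):0\le c\le1\}.$$

The set $Z(\nu)$ is convex, and it is compact by weak-* compactness. Its support function is $w\mapsto\int(w\cdot y)_+\,d\nu$. Consequently, it has nonempty interior in $V$, and $Z(\nu'+\nu'')=Z(\nu')+Z(\nu'')$.

On the sphere, scores are the functions $y\mapsto w\cdot y$. We define two subsets of $Z(\nu)$:

- $S_k(\nu)$ consists of the vectors $M_\nu(c)$ of $k$-comparison strategies.
- $D_k(\nu)$ consists of those obtained from $k$-comparison strategies for which $\{0<c<1\}$ has at most $d$ points, up to a $\nu$-null set.

If $\nu$ is atomless, the points of $D_k(\nu)$ are attained by deterministic tables. Since $\nu$ has only countably many atoms, both sets are Borel images of Borel sets of weights and tables. They are therefore analytic, and hence Lebesgue measurable.

For a bounded Borel function $g$, let $\varphi(w)=\int(w\cdot y-g(y))_+\,d\nu$ on $V$. Then

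$$\partial\varphi(w)=M_\nu\big(\mathbf 1_{\{w\cdot y>g\}}\big)+Z\big(\nu|_{\{w\cdot y=g\}}\big),\tag{4}$$

because dominated convergence identifies the directional derivative of $\varphi$ with the support function of the right-hand side. If $Z(\nu)$ contains the ball of radius $\rho>0$ about $z$, then

$$\varphi(w)-w\cdot z\ge\rho\|w\|-\int|g|\,d\nu.\tag{5}$$

The left-hand side thus has a minimizer. It follows that $\operatorname{int}Z(\nu)\subseteq\partial\varphi(V)\subseteq Z(\nu)$.

Call a subspace $W$ *essential* if $W=\operatorname{span}(\nu|_W)$. For every Borel set $Y$, the subspace $\operatorname{span}(\nu|_Y)$ is essential.

**Lemma 2.** *There are at most countably many essential subspaces.*

*Proof.* Let $W$ be essential of dimension $j\ge1$. Every proper subspace $U\subset W$ satisfies $\nu(W\setminus U)>0$. By Fubini's theorem, the $j$-tuples that span $W$ form a set of positive $\nu^{\otimes j}$-measure. These sets are disjoint for different $W$, and $\nu^{\otimes j}$ is finite. $\square$

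Call $\ell\in V$ *generic* if it is not orthogonal to any nonzero intersection of two, possibly equal, essential subspaces. Generic vectors are dense by Lemma 2, and they satisfy $\nu(\ell^\perp)=0$.

**Lemma 3.** *Let $\psi$ be a proper convex function, $L$ a subspace, and $E$ a set with $E-E\perp L$. Suppose that each $\partial\psi(w)$ with $w\in E$ lies in a coset of $L$. Then every coset of $L$ meets $\partial\psi(E)$ either in the empty set or in a single set $\partial\psi(w)$ with $w\in E$.*

*Proof.* Let $w,w'\in E$, $z\in\partial\psi(w)$ and $z'\in\partial\psi(w')$, with $z-z'\in L$. Then

$$z\cdot(w'-w)\le\psi(w')-\psi(w)\le z'\cdot(w'-w)=z\cdot(w'-w).$$

Hence $w'$ also minimizes $u\mapsto\psi(u)-z\cdot u$, that is, $z\in\partial\psi(w')$. By symmetry, the two subdifferentials coincide. $\square$

**Proof of Theorem 1.** We first prove six claims about an arbitrary $\nu$, and then apply them to the ties of the first score. For $\ell\in V$, define

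$$\varphi_\ell(w)=\int\big(w\cdot y-|\ell\cdot y|\big)_+\,d\nu .$$

**Claim 1.1.** *Let $\ell$ be generic and $w\in V$. Put*

$$Y_\pm=\{y:\pm\ell\cdot y>0,\ w\cdot y=|\ell\cdot y|\},\qquad W_\pm=\operatorname{span}(\nu|_{Y_\pm}),$$

*and $a=M_\nu(\mathbf 1_{\{w\cdot y>|\ell\cdot y|\}})$. Then $W_+\cap W_-=\{0\}$, and for every $k\ge0$,*

$$\partial\varphi_\ell(w)=a+Z(\nu|_{Y_+})+Z(\nu|_{Y_-}),\tag{6}$$

$$a+D_k(\nu|_{Y_+})+D_k(\nu|_{Y_-})\subseteq D_{k+2}(\nu).\tag{7}$$

*Proof of the claim.* We have $w-\ell\perp W_+$ and $w+\ell\perp W_-$. Thus $\ell\perp W_+\cap W_-$, and genericity makes this intersection zero. Equation (6) follows from (4) and $\nu(\ell^\perp)=0$.

For (7), take strategies for the two restricted measures, with weights $t_1^\pm,\dots,t_k^\pm$ and tables $\tau_\pm$. Since $W_+\cap W_-=\{0\}$, there are vectors $t_i$ such that $t_i\cdot y=t_i^+\cdot y$ on $W_+$ and $t_i\cdot y=t_i^-\cdot y$ on $W_-$.

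Use the weights $w-\ell,\ w+\ell,\ t_1,\dots,t_k$. The first two signs are $(+,+)$ exactly on $\{w\cdot y>|\ell\cdot y|\}$, where we accept. They are $(0,+)$ exactly on $Y_+$ and $(+,0)$ exactly on $Y_-$. There we apply $\tau_+$ and $\tau_-$, respectively, to the last $k$ signs. Elsewhere we reject. This strategy attains the required sum. Up to a null set, it randomizes at no more than $\dim W_++\dim W_-\le d$ points. ∎

We next record the base of the inductions below. If $d\le1$, then $\nu$ is carried by two antipodal points, and every point of $Z(\nu)$ is attained by a strategy that vanishes at one of them. Hence $D_1(\nu)=Z(\nu)$. If in addition $\nu$ is carried by an open half-space through the origin, as each $\nu|_{Y_\pm}$ is, constant strategies suffice and $D_0(\nu)=Z(\nu)$.

In Claims 1.2–1.6, $r\ge1$ is any integer with $d\le2^r$.

**Claim 1.2.** *If $\nu$ has finite support, then $D_{2r}(\nu)=Z(\nu)$.*

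*Proof of the claim.* We use induction on $r$ and may assume $d\ge2$. There are finitely many partitions of the support and finitely many choices of randomized points, so $D_{2r}(\nu)$ is a finite union of compact sets. It therefore suffices to treat a dense set of targets.

Take $z\in\operatorname{int}Z(\nu)$ outside all sets $M_\nu(\mathbf 1_Y)+W$, where $Y\subseteq\operatorname{supp}\nu$ and $W\ne V$ is essential. There are only finitely many such sets. Whenever $M_\nu(c)=z$, the support points with $0<c<1$ then span $V$.

For each $\ell\in V$, let $w_\ell$ minimize $\varphi_\ell(w)-w\cdot z$. We show that it is unique. By (4), $z=M_\nu(c)$ for a strategy that equals $1$ where $w_\ell\cdot y>|\ell\cdot y|$ and $0$ where $w_\ell\cdot y<|\ell\cdot y|$. Writing $e_w(y)=w\cdot y-|\ell\cdot y|$, we have

$$\varphi_\ell(w)-w\cdot z=\int\big[(e_w)_+-c\,e_w\big]\,d\nu-\int c\,|\ell\cdot y|\,d\nu.$$

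The bracket is nonnegative and vanishes for $w=w_\ell$. Every minimizer therefore has $e_w=0$ at the support points with $0<c<1$, and this determines $w$. Uniqueness and the bound (5) imply that $w_\ell$ is continuous in $\ell$. Also, $w_{-\ell}=w_\ell$.

Let $U(\ell)$ be the span of the support points orthogonal to $w_\ell-\ell$. This subspace is essential, its dimension is upper semicontinuous in $\ell$, and $\ell\perp U(\ell)\cap U(-\ell)$.

Choose a two-dimensional subspace of $V$ whose orthogonal projection to $N$ has rank $\min\{2,\dim N\}$ for each of the finitely many intersections $N$ of two essential subspaces. Almost every choice has this property. Let $\Sigma$ be its unit circle. All but finitely many $\ell\in\Sigma$ are generic, and every $\ell\in\Sigma$ satisfies

$$\dim\big(U(\ell)\cap U(-\ell)\big)\le1.$$

The closed set $\Gamma=\{\ell\in\Sigma:\dim U(\ell)\ge\lceil d/2\rceil+1\}$ is therefore disjoint from $-\Gamma$. As $\Sigma$ is connected, the open set $\Sigma\setminus(\Gamma\cup-\Gamma)$ is nonempty, and it contains a generic $\ell$.

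Apply Claim 1.1 to this $\ell$ and $w=w_\ell$. Since $W_\pm\subseteq U(\pm\ell)$, we have $\dim W_\pm\le\lceil d/2\rceil\le2^{r-1}$. The induction hypothesis, or the base case when $r=1$, gives $D_{2r-2}(\nu|_{Y_\pm})=Z(\nu|_{Y_\pm})$. Now (6) and (7) give $z\in D_{2r}(\nu)$. ∎

**Claim 1.3.** *For every $\nu$, the set $D_{2r}(\nu)$ has positive volume in $V$.*

*Proof of the claim.* We again use induction on $r$ and assume $d\ge2$. Put $j=\lceil d/2\rceil$. Choose a basis of $V$ from the support of $\nu$. Choose a generic $\ell$ whose inner product is positive with $j$ of the basis vectors and negative with the others. Let $\nu_\pm$ be the restriction of $\nu$ to $\{\pm\ell\cdot y>0\}$, and put

$$\varphi_\pm(w)=\int\big(w\cdot y-|\ell\cdot y|\big)_+\,d\nu_\pm,\qquad\varphi^{\alpha,\beta}=\alpha\varphi_++\beta\varphi_-\quad(\alpha,\beta>0).$$

Applying (4) and (5) to $\alpha\nu_++\beta\nu_-$, and using (R1), we obtain

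$$\sum_i\alpha^i\beta^{d-i}\kappa_i(V)=\operatorname{vol}\big(\alpha Z(\nu_+)+\beta Z(\nu_-)\big).$$

Each $Z(\nu_\pm)$ has interior in $\operatorname{span}\nu_\pm$, so it contains segments parallel to the basis vectors on its side. By (R2), $\kappa_j(V)>0$.

Partition the vectors $w\in V$ according to the pair $(W_+,W_-)$ of Claim 1.1. Here $W_\pm$ is the largest $\nu_\pm$-essential subspace orthogonal to $w\mp\ell$. By Lemma 2, the partition is countable and its parts are Borel. Fix a part $E$ with $\kappa_j(E)>0$. Write $d_\pm=\dim W_\pm$ and $L=W_+\oplus W_-$, and let $P$ be the orthogonal projection of $V$ onto $V\cap L^\perp$.

For $w\in E$, the measures $\nu|_{Y_\pm}=\nu_\pm|_{W_\pm}$ do not depend on $w$. Put $K_\pm=Z(\nu_\pm|_{W_\pm})$. Then $\partial\varphi^{\alpha,\beta}(w)$ is a translate of $\alpha K_++\beta K_-\subset L$. Moreover, $E-E\perp L$, because $w\mp\ell\perp W_\pm$ for all $w\in E$. Lemma 3 and Fubini's theorem give

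$$\sum_i\alpha^i\beta^{d-i}\kappa_i(E)=\alpha^{d_+}\beta^{d_-}\operatorname{vol}_L(K_++K_-)\cdot\operatorname{vol}_{V\cap L^\perp}\big(P\,\partial\varphi^{\alpha,\beta}(E)\big).\tag{8}$$

Restrict $\varphi^{\alpha,\beta}$ to the translate of $V\cap L^\perp$ that contains $E$. The subdifferential of this restriction is $P\,\partial\varphi^{\alpha,\beta}$. By (R1) on that affine space, the last factor in (8) is a polynomial in $\alpha$ and $\beta$; if $L=V$, it equals one.

The left-hand side of (8) is thus divisible by $\alpha^{d_+}\beta^{d_-}$. Its coefficient of $\alpha^j\beta^{d-j}$ is positive, so $d_+\le j$ and $d_-\le d-j$. Both dimensions are at most $2^{r-1}$.

By the induction hypothesis, or the base case when $r=1$, the set

$$G=D_{2r-2}(\nu_+|_{W_+})+D_{2r-2}(\nu_-|_{W_-})$$

has positive volume in $L$. By (6) and (7), $D_{2r}(\nu)$ contains a translate of $G$ in every coset of $L$ that meets $\partial\varphi_\ell(E)$. These cosets form a set of positive volume, by (8) with $\alpha=\beta=1$. Since $D_{2r}(\nu)$ is measurable, Fubini's theorem completes the proof. ∎

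**Claim 1.4.** *The set $S_{2r}(\nu)$ is dense in $Z(\nu)$. If $\nu$ is atomless, so is $D_{2r}(\nu)$.*

*Proof of the claim.* The case $\nu=0$ is trivial, so normalize $\nu$ to a probability measure. Fix $z=M_\nu(c)$, and let $\nu_N$ be the empirical measure of $N$ independent samples. Almost surely, $M_{\nu_N}(c)\to z$. For any Borel set $Y$,

$$\int_Yy_i\,d\nu=\int_{-1}^1\nu\big(Y\cap\{y_i>t\}\big)\,dt-\nu(Y),$$

and the same identity holds for $\nu_N$. Apply it to the at most $3^{2r}$ cells of a strategy. By (R3), almost surely $M_{\nu_N}(c')-M_\nu(c')\to0$ uniformly over all $2r$-comparison strategies $c'$.

Claim 1.2 provides such strategies $c_N$ with $M_{\nu_N}(c_N)=M_{\nu_N}(c)$. Hence $M_\nu(c_N)\to z$.

If $\nu$ is atomless, the samples are almost surely distinct, and $c_N$ randomizes at no more than $d$ of them. Replacing all fractional table entries by zero changes $M_{\nu_N}(c_N)$ by at most $d/N$ in norm. The same convergence follows for the resulting deterministic strategies. ∎

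**Claim 1.5.** *If $\nu\ne0$ is atomless and $\varepsilon>0$, there is a set $O$, determined by the signs of four scores, with $\nu(O)\le\varepsilon$ and $\operatorname{span}(\nu|_O)=V$.*

*Proof of the claim.* We first construct $\nu$-null subspaces $U_1,U_2$, each spanned by support points, with $V=U_1\oplus U_2$. Start from $U_1=U_2=\{0\}$, and suppose that $U_1\oplus U_2\ne V$.

For fixed $i$, distinct subspaces of the form $U_i+\mathbb Ry$ meet only in the null set $U_i$. So only countably many of them have positive measure. For $y\notin U_1\oplus U_2$,

$$(U_1+\mathbb Ry)\cap(U_2+\mathbb Ry)=\mathbb Ry.$$

Thus the unit vectors $y\notin U_1\oplus U_2$ for which both extensions have positive measure form a countable, hence null, set. The complement of $U_1\oplus U_2$ has positive measure. Some support point in it therefore extends one of the two subspaces to a larger null subspace. After $d$ steps, the chosen points form a basis of $V$.

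No nonzero essential subspace lies in $U_i$. By Lemma 2, there is a vector $u_i\in V$ that is orthogonal to $U_i$ but to no nonzero essential subspace. Then $\nu(u_i^\perp)=0$. Choose $h$ orthogonal to none of the basis vectors, and for $\eta>0$ put

$$O_\eta=\bigcup_{i=1,2}\{y:|u_i\cdot y|<\eta\,|h\cdot y|\}.$$

This set is determined by the scores with weights $u_i\pm\eta h$. It is open and contains a basis of support points, so $\operatorname{span}(\nu|_{O_\eta})=V$. As $\eta\downarrow0$, it decreases to a subset of the null set $u_1^\perp\cup u_2^\perp$. Take $O=O_\eta$ with $\eta$ small. ∎

**Claim 1.6.** *Almost every point of $Z(\nu)$ lies in $S_{4r}(\nu)$. If $\nu$ is atomless, almost every point lies in $D_{4r+4}(\nu)$.*

*Proof of the claim.* Assume $\nu\ne0$. By inner regularity, it suffices to show that the stated sets meet every compact $B\subset\operatorname{int}Z(\nu)$ of positive volume. Let $\mathbb B_\rho$ be the ball of radius $\rho$ about the origin of $V$, and choose $\rho>0$ with $B+\mathbb B_\rho\subseteq Z(\nu)$.

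Consider any decomposition $\nu=\nu'+\nu''$ into nonnegative measures with $\operatorname{span}\nu'=V$ and $\nu'(V)\le\rho/2$. Then $Z(\nu')\subseteq\mathbb B_{\rho/2}$. Comparing support functions gives $B+\mathbb B_{\rho/2}\subseteq Z(\nu'')$, and hence

$$B-D_{2r}(\nu')\subseteq Z(\nu'').$$

Both sets on the left have positive volume, the second by Claim 1.3. By Steinhaus's theorem, their difference set has nonempty interior. Indeed, the convolution of the indicators of $B$ and $-D_{2r}(\nu')$ is continuous and not identically zero. Claim 1.4 for $\nu''$ now provides $2r$-comparison strategies $c',c''$ such that

$$M_{\nu'}(c')+M_{\nu''}(c'')\in B.\tag{9}$$

If $\nu$ is atomless, both can be taken deterministic.

For the first assertion, take $\nu'=\varepsilon\nu$ with $\varepsilon$ small. The $4r$-comparison strategy $\varepsilon c'+(1-\varepsilon)c''$ attains the vector (9).

For the second, take $\nu'=\nu|_O$ with $O$ from Claim 1.5. The strategy equal to $c'$ on $O$ and to $c''$ elsewhere attains (9). It is deterministic and uses $4r+4$ comparisons. ∎

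We return to Problem (3), with $\nu=\nu_f$ and $r=\lceil\log_2m\rceil$. For a strategy $c$ on $\mathcal X$, the image of $c\|f\|\,dx$ has a density with values in $[0,1]$ with respect to $\nu$. Conversely, a strategy on the sphere can be composed with $f/\|f\|$, which preserves the signs of scores. Thus $Z(\nu)$ is exactly the set of attainable vectors $F(c)$, and an optimum exists at every feasible $b$.

**The first score.** Let $\pi$ delete coordinate $0$. For $\mu\in\mathbb R^m_+$, put $w_\mu=(1,\mu)$ and define

$$\nu_\mu=\nu|_{w_\mu^\perp},\qquad a_\mu=M_\nu\big(\mathbf 1_{\{w_\mu\cdot y<0\}}\big),$$

$$C_\mu=\{e\in\mathbb R_+^m:\mu\cdot e=0\},\qquad Q_\mu=\pi\big(a_\mu+Z(\nu_\mu)\big)+C_\mu.$$

The minimizers of $w_\mu\cdot z$ over $Z(\nu)$ form the set $a_\mu+Z(\nu_\mu)$. Also, $\dim\operatorname{span}\nu_\mu\le m\le2^r$.

Suppose that

$$b=\pi(a_\mu+z)+e,\qquad z\in Z(\nu_\mu),\quad e\in C_\mu.\tag{10}$$

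The vector $a_\mu+z$ satisfies the constraints, and every feasible $c$ satisfies

$$F_0(c)\ge w_\mu\cdot F(c)-\mu\cdot b\ge w_\mu\cdot(a_\mu+z)-\mu\cdot b=(a_\mu+z)_0.$$

Hence $a_\mu+z$ is optimal. Every optimal $c$ gives equality, so it minimizes $\int s_1c\,dx$ for $s_1=w_\mu\cdot f$. This is the threshold property in the last sentence of the theorem. If $z\in S_k(\nu_\mu)$, we obtain an optimal $(k+1)$-comparison strategy by thresholding $s_1$ and using the strategy for $z$ on the ties.

We next show that a representation (10) is available. The optimal value $v(b)$ is convex and nonincreasing. It has a subgradient $-\mu$, necessarily with $\mu\ge0$, at every interior point of the convex set of feasible $b$. For finite problems, $v$ is polyhedral and has such a subgradient at every feasible $b$. For all $c$,

$$F_0(c)\ge v(\pi F(c))\ge v(b)-\mu\cdot(\pi F(c)-b),$$

so $w_\mu\cdot F(c)\ge v(b)+\mu\cdot b$. An optimal $c$ also satisfies the reverse inequality. It therefore minimizes $w_\mu\cdot F(c)$ and has $b-\pi F(c)\in C_\mu$. This proves (10), that is, $b\in Q_\mu$.

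**Part (c).** Apply Claim 1.2 to $\nu_\mu$ and the vector $z$ in (10).

**Parts (a) and (b).** Partition $\mathbb R_+^m$ according to the pair $(W,C)=(\operatorname{span}\nu_\mu,C_\mu)$. By Lemma 2, there are countably many parts, and they are Borel. Fix one part $E$. On it, $\nu_\mu=\nu|_W$. Let $G=S_{4r}(\nu|_W)$ for (a), and $G=D_{4r+4}(\nu|_W)$ for (b). Consider the analytic sets

$$Q=\bigcup_{\mu\in E}Q_\mu,\qquad Q'=\bigcup_{\mu\in E}\big(\pi(a_\mu+G)+C\big).$$

Every $b\in Q'$ has an optimal strategy of the required kind. The sets $Q$ of the different parts cover the interior of the feasible set, whose boundary is null. It remains to show that $Q\setminus Q'$ is null.

Let $\psi(\mu)=\int(-w_\mu\cdot y)_+\,d\nu$ on $\mathbb R_+^m$, and $\psi=\infty$ elsewhere. By (4) and the chain and sum rules, $Q_\mu=-\partial\psi(\mu)$. Put $L=\pi W+\operatorname{span}C$. For $\mu\in E$, the set $Q_\mu$ lies in a coset of $L$. We also have $E-E\perp L$, because $w_\mu\perp W$ and $\mu\perp C$ throughout $E$. By Lemma 3, each nonempty section of $Q$ by a coset of $L$ is a single $Q_\mu$ with $\mu\in E$.

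The affine map $(z,e)\mapsto\pi(a_\mu+z)+e$ takes $W\times\operatorname{span}C$ onto that coset. It takes the relative interior of $Z(\nu|_W)\times C$ onto the relative interior of $Q_\mu$ [16, Theorem 6.6]. By Fubini's theorem, a subset of $Q_\mu$ of positive $L$-volume therefore has a preimage of positive volume in $Z(\nu|_W)\times C$.

The preimage of $Q_\mu\setminus Q'$ lies in $(Z(\nu|_W)\setminus G)\times C$, which is null by Claim 1.6. Hence every section of $Q\setminus Q'$ is null, and so is $Q\setminus Q'$.

**Part (d).** An optimal vector $z^*$ is not an interior point of $Z(\nu)$ in $\mathbb R^{m+1}$, since otherwise its coordinate $0$ could be lowered. So $z^*$ minimizes $w\cdot z$ over $Z(\nu)$ for some $w\ne0$, and

$$z^*\in M_\nu\big(\mathbf 1_{\{w\cdot y<0\}}\big)+Z(\nu|_{w^\perp}).$$

Claim 1.4 for $\nu|_{w^\perp}$ gives $(2r+1)$-comparison strategies $c_N$ with $F(c_N)\to z^*$.

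Every sequence of vectors $t_N$ has a subsequence along which $\operatorname{sgn}(t_N\cdot y)$ converges for all $y$. This is clear if infinitely many $t_N$ vanish. Otherwise, pass to a subsequence with $t_N/\|t_N\|\to t$. The signs then converge outside $t^\perp$, and induction on the dimension, applied to the projections of $t_N$ onto $t^\perp$, handles the remaining points.

Apply this to each of the $2r+1$ scores of $c_N$, and pass to a further subsequence along which the tables converge. Then $c_N$ converges pointwise to a strategy $c$. Dominated convergence gives $F(c)=z^*$, so $c$ is optimal. $\square$
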